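\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Explicit KKT Multipliers for Rank Minimization Problems\\ in Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank minimization over positive semidefinite matrices has an exact formulation as a mathematical program with semidefinite cone complementarity constraints (SDCMPCC). A theorem of Shen and Mitchell says that its local minimizers are KKT points, whatever the side constraints. We prove this in a few lines of linear algebra, by writing down the multipliers.

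Their statement also allows any Lipschitz function to be added to the rank. We show that it is false in this generality. Our argument determines exactly when its conclusion holds. In particular it holds under calmness, and for almost every right-hand side of smooth constraints.

\medskip\noindent
Keywords: rank minimization, complementarity constraints, KKT conditions, calmness

\noindent
AMS Classification: 90C33, 90C46
\end{abstract}

\section{Introduction to Stationarity in Rank Minimization}

Matrices of low rank are sought in control, statistics and distance geometry. We consider the model
\begin{equation}\label{rank}
\begin{array}{ll}
\underset{X\in\mathbb S^n}{\text{minimize}} & \rank(X)+\psi(X)\\[4pt]
\text{subject to} & g(X)\le 0,\quad X\succeq 0,
\end{array}
\end{equation}
where $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, $\psi$ is locally Lipschitz and $g:\mathbb S^n\to\mathbb R^m$ is continuous. Rank minimization proper is the case $\psi\equiv0$.

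The discontinuous rank term can be exchanged for a complementarity constraint between $X$ and a second matrix $U$. Ding, Sun and Ye~\cite{DSY} showed that such a constraint makes Robinson's constraint qualification fail at every feasible point, so the existence of multipliers needs a separate argument. The main theorem of Shen and Mitchell~\cite[Theorem~2]{SM} states that every local minimizer of the complementarity formulation of~\eqref{rank} is a KKT point. Their proof perturbs all the constraints and dualizes the resulting semidefinite program in $U$. It restricts the dual to diagonal matrices, estimates the value of a dual solution, and treats $X=0$ separately. The multipliers then come from a general theorem on calm programs in~\cite{DSY}.

We work at the minimizer itself. There $U$ is a projector, and the KKT equations can be solved by inspection. The whole proof is Section~\ref{sec:main}. It uses no perturbation, duality or multiplier rule.

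One qualification is unavoidable. \emph{For general $\psi$, the theorem as printed in~\cite{SM} is false}, even with linear data and a Slater point. Our Theorem~\ref{thm:main} keeps the hypotheses of~\cite{SM} and gives a necessary and sufficient condition for the conclusion. For $\psi\equiv0$ the condition is automatic, so the theorem for rank minimization is obtained with no assumption on the constraints. For general $\psi$, Theorem~\ref{thm:cq} verifies the condition at every calm local minimizer of a Lipschitz problem, which is the setting needed by the argument in~\cite{SM}.

The closest precedent for our construction is in~\cite{SM} itself. The proof of Proposition~8 there, which concerns a penalty problem, takes a large penalty parameter and zero multipliers for the side constraints. The vector analogue of the formulation was analyzed by Feng et al.~\cite{FMPSW}. Lu and Zhang~\cite{LZ} derived first order conditions for rank problems through a factorization, under a Robinson condition. Liu and Pan~\cite{LP} used coderivatives to relate M-stationarity of complementarity formulations to the subdifferential of the rank, and our criterion is a symmetric counterpart of their R-stationarity. For a general SDCMPCC, however, the KKT conditions are more demanding than M-stationarity, even at strictly complementary pairs~\cite[Example~2.2]{HPD}.

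We write $\ip AB=\tr(A^TB)$ and use Euclidean and Frobenius norms. The orthogonal projector onto the null space of $X$ is $P_X$. The symbol $\partial$ denotes Clarke's generalized gradient. If $g$ is merely continuous, any subdifferential that gives the gradient of an affine function may be used in Sections~\ref{sec:form} and~\ref{sec:kkt}. Any constraint $g_i\le0$ may be replaced by an equation. Its multiplier is then free in sign, and its violation $(g_i)_+$ is read as $|g_i|$.

Section~\ref{sec:form} states the formulation and its KKT conditions. Section~\ref{sec:kkt} contains the proof and the counterexample. Section~\ref{sec:cq}, which is not needed for that proof, treats constraint qualifications and recovers the calmness result of~\cite{SM} for $\psi\equiv0$.

\section{The Complementarity Formulation and Its KKT Conditions}\label{sec:form}

The SDCMPCC formulation of~\eqref{rank}, which~\cite{SM} credits to~\cite{DSY}, is
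\begin{equation}\label{P}
\begin{array}{ll}
\underset{X,U\in\mathbb S^n}{\text{minimize}} & f(X,U):=n-\ip IU+\psi(X)\\[4pt]
\text{subject to} & g(X)\le0,\quad \ip XU=0,\\[2pt]
& X\succeq0,\quad U\succeq0,\quad I-U\succeq 0.
\end{array}
\end{equation}
Call $\lambda\in\mathbb R^m$ \emph{admissible} at $X$ if $\lambda\ge0$ and $\ip\lambda{g(X)}=0$. The contributions of $\psi$ and $g$ to the subdifferential of the Lagrangian form the set
\[
\mathcal Z(X):=\bigcup_{\lambda\text{ admissible}}\bigl(\partial\psi(X)+\partial\ip\lambda g(X)\bigr)\ \subseteq\ \mathbb S^n .
\]

\begin{definition}
A feasible pair $(X,U)$ is a \emph{KKT point} of~\eqref{P} if there are $Z\in\mathcal Z(X)$, $\rho\in\mathbb R$ and $A,B,Y\succeq0$ such that
\begin{gather}
Z+\rho U-A=0,\label{k1}\\
-I+\rho X-B+Y=0,\label{k2}\\
\ip AX=\ip BU=\ip Y{I-U}=0.\label{k3}
\end{gather}
\end{definition}

Here $\rho$ is the multiplier of $\ip XU=0$, and $A,B,Y$ belong to the three matrix inequalities. Recall that for $S,T\succeq0$ we have $\ip ST=\|S^{1/2}T^{1/2}\|^2$, so $\ip ST=0$ if and only if $ST=0$.

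\section{KKT Multipliers at Local Minimizers}\label{sec:kkt}

\subsection{Construction of the Multipliers}\label{sec:main}

We first identify $U$, as is also done in~\cite[Proposition~2]{SM}.

\begin{proposition}\label{prop:proj}
Every feasible pair of~\eqref{P} satisfies $U\preceq P_X$. Every local minimizer satisfies $U=P_X$.
\end{proposition}

\begin{proof}
Feasibility gives $XU=0$, so $U=P_XUP_X\preceq P_X$. The segment from $(X,U)$ to $(X,P_X)$ is feasible. Along it $f$ decreases at the constant rate $\tr(P_X-U)$, which is positive unless $U=P_X$.
\end{proof}

\begin{theorem}\label{thm:main}
A local minimizer $(X,U)$ of~\eqref{P} is a KKT point if and only if
\begin{equation}\label{crit}
ZX=0\quad\text{for some } Z\in\mathcal Z(X).
\end{equation}
In particular, if $\psi\equiv0$ then every local minimizer is a KKT point, for any $g$.
\end{theorem}

\begin{proof}
At a KKT point $AX=UX=0$, so~\eqref{k1} gives $ZX=0$.

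Conversely, let $ZX=0$. Since $Z$ is symmetric and $U=P_X$, we have $Z=UZU$. Since $I-U$ is the projector onto the range of $X$, we can choose $\rho\ge\|Z\|$ so large that $\rho X\succeq I-U$. Set
\[
A=U(Z+\rho I)U,\qquad B=\rho X-(I-U),\qquad Y=U .
\]
These matrices are positive semidefinite and satisfy~\eqref{k1} and~\eqref{k2}. From $XU=0$ and $U^2=U$ we get $AX=BU=Y(I-U)=0$, which gives~\eqref{k3}.

If $\psi\equiv0$, then~\eqref{crit} holds with $\lambda=0$ and $Z=0$.
\end{proof}

Two matters of convention do not affect the theorem. First, \cite[Theorem~1]{SM} prints the terms $A$ and $B$ with plus signs. Necessity is then unchanged. For sufficiency, use the multiplier $-\rho$ with $A=\rho U-Z$, $B=\rho X+I-U$ and $Y=U$. Second, the constraint $U\preceq I$ may be entered as the scalar inequality $\lambda_{\max}(U)\le1$. Its multiplier is then $\tr(U)$, with subgradient $U/\tr(U)$ when $U\ne0$.

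\subsection{Failure of the KKT Conditions for a Linear $\psi$}

Condition~\eqref{crit} cannot be omitted. Take $n=3$ and
\begin{equation}\label{ex}
\psi(X)=X_{12}+2X_{22},\qquad X_{11}=1,\qquad X_{13}=X_{22}=X_{33}.
\end{equation}
The equations can equally be written as pairs of inequalities. The feasible set $\mathcal C$ of~\eqref{rank} consists of the matrices
\[
X=\begin{bmatrix}1&x&y\\ x&y&z\\ y&z&y\end{bmatrix}\succeq0 ,
\]
and the choice $x=z=0$, $y=\frac12$ is positive definite.

\begin{proposition}\label{prop:ex}
For the data~\eqref{ex}, the unique global minimizer of~\eqref{P} is $\bar X=\diag(1,0,0)$, $\bar U=\diag(0,1,1)$. It is not a KKT point.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:proj}, feasible pairs satisfy $f(X,U)\ge\rank(X)+x+2y$, with equality only for $U=P_X$. On $\mathcal C$ we have $y\ge x^2$, so $x+2y\ge-\frac18$. Hence $f\ge\frac{15}8$ when $\rank(X)\ge2$. If $\rank(X)=1$ then $y=x^2=y^2$. Either $y=1$ and $f\ge2$, or $y=0$ and $X=\bar X$. Since $f(\bar X,\bar U)=1$, the first claim follows.

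None of the equations involves $X_{12}$, so every $Z\in\mathcal Z(\bar X)$ has $Z_{21}=\frac12$. Thus $(Z\bar X)_{21}=\frac12$, and~\eqref{crit} fails.
\end{proof}

Using the whole normal cone of $\mathcal C$ in place of the constraint gradients does not help. The curve $(x,y,z)=(t,t^2,t^3)$ lies in $\mathcal C$ for $|t|\le1$, so every normal at $\bar X$ has $(2,1)$ entry zero.

The gap in~\cite{SM} is in Proposition~4, where Lipschitz continuity of $\psi$ is invoked to obtain calmness. Lipschitz continuity bounds the change in $\psi$ by the distance moved, whereas calmness needs a bound by the constraint violation. In the example, let $X_t=(1,-t,0)^T(1,-t,0)$. The pair $(X_t,P_{X_t})$ violates the constraints by $O(t^2)$ and lowers $f$ by $t-2t^2$.

\section{Constraint Qualifications for a Lipschitz Objective}\label{sec:cq}

We now give conditions that guarantee~\eqref{crit}. Throughout this section $(\bar X,\bar U)$ is a local minimizer of~\eqref{P}, $k=\rank(\bar X)$, and
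\[
\mathcal M=\{X\succeq0:\rank(X)\le k\},\qquad
\mathcal K=\{(X,U):X\succeq0,\ 0\preceq U\preceq I\}.
\]

\subsection{Calmness of the Formulation}

\begin{definition}
Problem~\eqref{P} is \emph{calm} at $(\bar X,\bar U)$ if, for some $\mu\ge0$, this pair is an unconstrained local minimizer of $f+\mu r$, where
\[
r(X,U)=\|g(X)_+\|+|\ip XU|+\dist((X,U),\mathcal K).
\]
\end{definition}

This agrees with Clarke's notion~\cite{Clarke} as used in~\cite[Definition~1]{SM}. Indeed, $r$ is continuous, and up to constant factors it is the norm of the smallest perturbation of the constraints that makes $(X,U)$ feasible.

If $X\to\bar X$ within $\mathcal M$, then eventually $\rank(X)=k$. Moreover $P_X\to\bar U$, because any limit point is an orthogonal projector of rank $n-k$ annihilated by $\bar X$. For such $X$,
\begin{equation}\label{lift}
f(X,P_X)=k+\psi(X),\qquad r(X,P_X)=\|g(X)_+\| .
\end{equation}
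So $\bar X$ locally minimizes $\psi$ on $\{X\in\mathcal M:g(X)\le0\}$. The hypothesis missing from~\cite[Proposition~4]{SM} is that this smaller problem has an exact penalty:
\begin{equation}\label{C}
\bar X\text{ locally minimizes }\ \theta:=\psi+\mu\|g_+\|\ \text{ on }\mathcal M\text{ for some }\mu\ge0 .
\end{equation}
The next proof eliminates $U$ and discards the small eigenvalues of $X$. This device is used for global exact penalties by Liu, Bi and Pan~\cite{LBP}.

\begin{proposition}\label{prop:calm}
If $g$ is locally Lipschitz, then~\eqref{P} is calm at $(\bar X,\bar U)$ if and only if~\eqref{C} holds. If $\psi\equiv0$, then it is calm there for any continuous $g$.
\end{proposition}

\begin{proof}
Calmness implies~\eqref{C} by~\eqref{lift}. If $\psi\equiv0$, then~\eqref{C} holds with $\mu=0$ and $\theta\equiv0$. It therefore suffices to derive calmness from~\eqref{C} when $\theta$ has a Lipschitz constant $L$ near $\bar X$.

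Choose $\rho>L$ so that every positive eigenvalue of $\rho\bar X$ exceeds $1$. Let $(X,U)\in\mathcal K$, and take a spectral decomposition $X=\sum_i x_iv_iv_i^T$ with $x_1\ge\dots\ge x_n\ge0$. Put $u_i=v_i^TUv_i\in[0,1]$ and $X'=\sum_{i\le k}x_iv_iv_i^T\in\mathcal M$. For $X$ near $\bar X$ we have $\rho x_i>1$ exactly when $i\le k$, so
\begin{align*}
n-\ip IU+\rho\ip XU&=\sum_i\bigl((1-u_i)+u_i\,\rho x_i\bigr)\ \ge\ \sum_i\min(1,\rho x_i)\\
&=k+\rho\sum_{i>k}x_i\ \ge\ k+L\|X-X'\| .
\end{align*}
Also $X'\to\bar X$ as $X\to\bar X$. Adding $\theta(X)$ and using~\eqref{C}, we obtain
\[
\Phi(X,U):=f(X,U)+\mu\|g(X)_+\|+\rho\ip XU\ \ge\ k+\theta(X')\ \ge\ f(\bar X,\bar U)
\]
for all $(X,U)\in\mathcal K$ near $(\bar X,\bar U)$.

The function $\Phi$ has a Lipschitz constant $L'$ near $(\bar X,\bar U)$. Comparing an arbitrary nearby pair with its projection onto $\mathcal K$ gives
\[
f+\max(\mu,\rho,L')\,r\ \ge\ \Phi+L'\dist(\cdot,\mathcal K)\ \ge\ f(\bar X,\bar U)
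\]
on a full neighborhood of $(\bar X,\bar U)$.
\end{proof}

\subsection{Sufficient Conditions for KKT Stationarity}

The substitution $X=VV^T$ of Burer and Monteiro~\cite{BM} leaves a program with only scalar constraints. We apply to it the following textbook facts about locally Lipschitz functions on Euclidean spaces~\cite[2.3.3, 2.3.10, 6.1.1, 6.4.4]{Clarke}.
\begin{itemize}
\item We have $\partial(\phi_1+\phi_2)\subseteq\partial\phi_1+\partial\phi_2$. If $F$ is $C^1$, then $\partial(\phi\circ F)(v)\subseteq F'(v)^*\partial\phi(F(v))$.
\item If $v$ locally minimizes $\phi$ subject to $\gamma\le0$, then $0\in\partial(\lambda_0\phi+\ip\lambda\gamma)(v)$ for some $(\lambda_0,\lambda)\neq0$ with $\lambda_0\in\{0,1\}$, $\lambda\ge0$ and $\ip\lambda{\gamma(v)}=0$. If $v$ also locally minimizes $\phi+\mu\|\gamma_+\|$ for some $\mu\ge0$, one can take $\lambda_0=1$.
\end{itemize}
Condition (ii) below is a multiplier form of the transversality condition of Qian, Pan and Liu~\cite[Theorem~3.2]{QPL}.

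\begin{theorem}\label{thm:cq}
Let $g$ be locally Lipschitz. The local minimizer $(\bar X,\bar U)$ is a KKT point under either of the following conditions:
\begin{itemize}
\item[(i)] \eqref{C} holds, or equivalently~\eqref{P} is calm at $(\bar X,\bar U)$;
\item[(ii)] $W\bar X\ne0$ whenever $\lambda\ne0$ is admissible and $W\in\partial\ip\lambda g(\bar X)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $k=0$, any $Z\in\partial\psi(\bar X)$ satisfies~\eqref{crit}. Otherwise write $\bar X=\bar V\bar V^T$ with $\bar V\in\mathbb R^{n\times k}$. By~\eqref{lift}, $\bar V$ locally minimizes $\psi(VV^T)$ subject to $g(VV^T)\le0$. The derivative of $V\mapsto VV^T$ at $\bar V$ has adjoint $Z\mapsto2Z\bar V$. Hence there are $(\lambda_0,\lambda)\ne0$, with $\lambda_0\in\{0,1\}$ and $\lambda$ admissible, and
\[
Z\in\partial(\lambda_0\psi+\ip\lambda g)(\bar X)\quad\text{with}\quad Z\bar V=0 .
\]
In particular $Z\bar X=0$. Under (i), $\bar V$ locally minimizes $\theta(VV^T)$, so we can take $\lambda_0=1$. Under (ii), $\lambda_0=0$ is impossible. In both cases $Z\in\mathcal Z(\bar X)$, and Theorem~\ref{thm:main} applies.
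\end{proof}

The genericity argument of Spingarn and Rockafellar~\cite{SR} now shows that examples such as~\eqref{ex} are exceptional.

\begin{corollary}
Let $g$ be $C^\infty$. For almost every $b\in\mathbb R^m$ the following holds for all locally Lipschitz $\psi$: every local minimizer of~\eqref{P}, with $g-b$ in place of $g$, is a KKT point.
\end{corollary}

\begin{proof}
Consider the finitely many smooth maps $V\mapsto(g_i(VV^T))_{i\in J}$ on $\mathbb R^{n\times k}$, where $1\le k\le n$ and $\emptyset\ne J\subseteq\{1,\dots,m\}$. By Sard's theorem, their sets of critical values have measure zero. So for almost every $b$, each $(b_i)_{i\in J}$ is a regular value of the corresponding maps.

Fix such a $b$ and a local minimizer. If $\bar X=0$, then~\eqref{crit} is trivial. Otherwise write $\bar X=\bar V\bar V^T$ as above. A nonzero admissible $\lambda$ is supported on the set $J$ of active constraints, so regularity gives $W\bar V\ne0$ for $W=\nabla\ip\lambda g(\bar X)$. Since $\bar V$ and $\bar X$ have the same range, condition (ii) holds.
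\end{proof}

\section{Conclusions}

At a local minimizer of the SDCMPCC formulation, $U$ is the projector onto the null space of $X$, and this fact supplies the multipliers. For rank minimization proper they always exist. With an additional term $\psi$ they exist exactly when~\eqref{crit} holds. That condition can fail in the presence of a Slater point, but it follows from the usual constraint qualifications for the factored problem.

\end{document}
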